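# Optimal Resource Allocation When Elastic and Inelastic Jobs Look Alike

Claude

*Autonomous unpublished manuscript*

## Abstract

An *elastic* job speeds up linearly with its number of servers, while an *inelastic* job can use only one. The known optimal policies for sharing $k$ servers between such jobs must be told which job is which. We ask what to do when the type of each job is hidden and the scheduler observes only arrivals and completions. Types are independent and identically distributed, and sizes are exponential.

When the two types have the same mean size, we solve this partially observed problem exactly. The optimal policy, *Least-Surplus-First*, hands out single servers in order of arrival and gives all spare servers to the jobs that have received the least spare service. It has no parameters. It stochastically minimizes the number of jobs at every time, for every $k\ge2$ and every arrival sequence.

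For arbitrary mean sizes and Poisson arrivals at a fixed load $\rho$, we find the optimal mean response time in closed form, up to an error $O(k^{-1/2})$. In this many-server limit, hiding the types raises the optimal mean response time by a factor whose supremum over workloads of load $\rho$ is exactly $1/(1-\rho)$.

## 1 Introduction

### 1.1 Motivation

A shared cluster runs some jobs that scale across many servers and others that do not scale at all. Berg, Harchol-Balter, Moseley, Wang and Whitehouse [4] modeled this with two job types, elastic and inelastic. They proved that *Inelastic-First* (IF) minimizes mean response time when sizes are exponential and inelastic jobs are no larger on average.

IF needs no job sizes, but it needs the type of every job. A scheduler that runs opaque user code may know neither. Even server utilization can mislead, since a job can keep many servers busy while progressing at the speed of one.

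### 1.2 The Problem

We keep the model of [4] and erase the labels. *How should servers be allocated when the scheduler cannot tell elastic jobs from inelastic ones, and how much does this ignorance cost?*

The first server given to a job is always useful. Any further servers, which we call *surplus*, speed up an elastic job and are wasted on an inelastic one. Surplus also yields information, because a job that absorbs much of it without finishing is probably inelastic. Each allocation thus changes both the work in the system and what the scheduler knows about it.

The standard choice for unknown speedups is EQUI, which divides the servers equally. EQUI ignores this information and keeps giving surplus to jobs that are almost certainly inelastic.

### 1.3 Why is the answer not immediate?

It is tempting to give the surplus to the job most likely to be elastic. However, IF is optimal because it *saves* elastic work for times when servers would otherwise be idle, and the tempting rule uses up the most promising jobs first. With two known speedup functions, maximizing the current departure rate is in general suboptimal [3].

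Single-server index theorems do not settle the matter either. Here the jobs that are denied surplus continue to run and depart, and each departure changes the amount of surplus available.

### 1.4 Our Contributions

All results assume independent hidden types and exponential sizes.

- For equal mean sizes, Least-Surplus-First (LSF) stochastically minimizes the number of jobs at every time, under any arrival sequence (Section 4.1). This property fails whenever the means differ (Section 4.2).
- For arbitrary mean sizes and Poisson arrivals, we prove a closed-form lower bound on the mean number of jobs that holds for every $k$. At fixed loads, a two-phase policy meets it to within $O(\sqrt k)$ jobs (Section 5).
- In the same many-server limit, we compute the price of hidden types. We also show that EQUI is suboptimal, except possibly at one ratio of mean sizes (Section 5.4).

For example, take many servers at load $0.8$, with all mean sizes equal to 1 and 90% of jobs elastic. The optimal mean response time is $0.10$ with labels and about $0.17$ without them. Under EQUI it exceeds $0.35$.

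## 2 Our Model

There are $k\ge2$ servers of unit speed, and the system is empty before time 0. Each job is independently elastic with probability $p\in(0,1)$ and inelastic otherwise. Its size is exponential, with rate $\mu_E$ or $\mu_I$ according to its type. Arrival times are independent of types and sizes, and finitely many fall in each bounded interval. Batches are allowed.

Allocations may be fractional and may change at any time. A job given $u$ servers has *base* allocation $b=\min(u,1)$ and *surplus* $s=u-b$. It is processed at rate $b+s$ if it is elastic and at rate $b$ if it is inelastic.

A policy is **blind** if it observes arrivals and completions, but not types, sizes or progress. It may use the whole history, randomize, and know all parameters. It may even know future arrival times. We write $N^\pi(t)$ for the number of jobs at time $t$ under policy $\pi$.

**Least-Surplus-First** acts as follows when $N$ jobs are present.

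- If $N\ge k$, the $k$ oldest jobs get one server each.
- If $N<k$, every job gets one server. The other $k-N$ servers are shared equally by the jobs whose accumulated surplus $\int s\,dt$ is smallest.

When arrivals are Poisson with rate $\lambda$, we define
$$\rho_I=\frac{(1-p)\lambda}{k\mu_I},\qquad \rho_E=\frac{p\lambda}{k\mu_E},\qquad \rho=\rho_I+\rho_E,$$
and we assume $\rho<1$. The cost of $\pi$ is
$$\bar N^\pi=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau \mathbb E[N^\pi(t)]\,dt.$$
Following Little's law, its mean response time is $\mathbb E[T^\pi]=\bar N^\pi/\lambda$.

## 3 Prior Work

Stochastic work on parallelizable jobs has assumed that each job's class is visible. Berg, Dorsman and Harchol-Balter [3] showed that EQUI is optimal when all jobs share one concave speedup function and one exponential size distribution. The optimality of IF [4] was later extended to jobs with observable phases [6]. For equal mean sizes, it was also extended to many observable levels of parallelizability [5].

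Li, Harchol-Balter and Berg [12] solved the many-server limit for general known speedup functions. There it is optimal to run each job on a fixed number of servers. Section 5 follows their plan of relaxing the capacity constraint to a time average and then reserving pools of servers. With hidden types, however, the relaxed optimum generally changes a job's allocation as the job ages.

Bodas, Dorsman, Mandjes and Ravner [7] learn unknown speedup parameters of observable classes. Their uncertainty disappears as data accumulate, whereas ours is renewed with each arrival.

Hidden speedup functions are classical in worst-case analysis. Edmonds [8] showed that EQUI is constant-competitive with speed $2+\epsilon$, and Edmonds and Pruhs [9] achieved this with speed $1+\epsilon$ using a different policy. We know of no earlier exactly optimal policy for a queue in which each job has its own hidden speedup function.

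The closest result in form is due to Righter and Shanthikumar [13]. On one server with decreasing hazard rates, serving the job with least attained service stochastically minimizes the queue length. Our surplus resembles such a server, except that its speed depends on the queue length and its customers abandon when their base service completes. For decreasing hazard rates with abandonment, Aalto [1] develops a Whittle index heuristic.

Propagating inequalities through dynamic programming is a standard method [11]. The main task below is to find a family of inequalities that does propagate.

## 4 Optimality Results

### 4.1 Optimality when $\mu_I=\mu_E$

**Theorem 1.** *Let $\mu_I=\mu_E$. For every arrival process, every blind policy $\pi$ and every $t\ge0$,*
$$N^{\mathrm{LSF}}(t)\le_{st}N^\pi(t).$$
*Hence, among blind policies, LSF minimizes the expected total response time of any finite arrival sequence, and the mean response time under Poisson arrivals.*

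**Road map.** We first relax the problem to a discrete one in which surplus is delivered as tokens. A coupling gives some monotonicity properties of the cost of LSF (Lemma 4). Theorem 5, the core of the proof, uses them to show that tokens should go to the job that has had the fewest. Theorem 6 shows that the base servers are also allocated correctly. Finally, we let the tokens become small.

**The token system.** Scale time so that $\mu_I=\mu_E=1$. Fix $t$ and a nondecreasing function $c$, and condition on the arrival times. We minimize $\mathbb E[c(N(t))]$.

Fix an integer $n\ge2$, and put $q=1-1/n$ and $\Lambda=nk$. A Poisson clock ticks at rate $\Lambda$, and at most one event occurs per tick. A job with base allocation $b$ and surplus $s$ departs with probability $b/\Lambda$, and receives a *token* with probability $ns/\Lambda$. A token removes an elastic job with probability $1/n$ and never removes an inelastic job. The two types therefore depart at rates $b+s$ and $b$, as in the real system.

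We now strengthen the scheduler. It sees the tokens and knows the tick times in advance. It may give the jobs any amounts $b\in[0,1]$ and $s\ge0$ whose total is at most $k$. The optimal cost in this system is a lower bound on the cost of every blind policy.

The *level* of a job is the number of tokens it has survived. A job is *probed* if its level is positive. Put
$$w=1-p,\qquad p_z=pq^z,\qquad S_z=w+p_z.$$
Given the history, types are independent, and a job of level $z$ is elastic with probability $p_z/S_z$. We thus have a finite-horizon Markov decision process. Its stages are the arrivals and ticks in $[0,t]$, and its state is the multiset of levels.

We write a state as a monomial in commuting symbols $g_0,g_1,\dots$, with one factor $g_z$ for each job of level $z$. The empty state is $1$, and $|x|$ is the number of jobs in $x$. Functions of states extend linearly to polynomials. With $G_z=S_zg_z$, the effect of a token is
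$$G_z\longmapsto G_{z+1}+p_z/n. \tag{1}$$
Define
$$D_z=n(G_z-G_{z+1})-p_z,\qquad J_z=n(G_{z+1}-qG_z).$$
Then
$$G_z-S_z=D_z+(J_z-w). \tag{2}$$

Given a cost-to-go function $V$, consider the level-$z$ job in state $yg_z$. Its *base gain* is $V(yg_z)-V(y)$, and its *surplus gain* is $V(yD_z)/S_z$. The expected reduction in cost at a tick is $1/\Lambda$ times the sum of these gains, weighted by the allocations $b$ and $s$.

Let $V^*$ denote the optimal cost-to-go.

**Lemma 2.** *At every stage, $V^*(y)\le V^*(yg_z)\le V^*(yg_{z+1})$.*

*Proof.* Use backward induction. In the state on the left of each inequality, copy the optimal action for the state on the right, ignoring any missing job. Every event preserves the comparison by the induction hypothesis. For a token to the distinguished job in the second inequality, this uses that the removal probability $p_z/(nS_z)$ decreases in $z$. ∎

**List policies.** Keep the jobs in a list, with all probed jobs among the first $k$, and append arrivals at the end. A *list policy* gives one base server to each of the first $\min(N,k)$ jobs and distributes all remaining servers as surplus. It issues tokens only when $N<k$, so probed jobs stay among the first $k$.

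Let $\mathrm{LSF}_n$ be the list policy that gives all surplus to a job of least level. Let $V$ be its cost-to-go, defined on states with at most $k$ probed jobs. Neither the order of the list nor the breaking of ties affects $V$. We write $X\succeq Y$ for $V(X)\ge V(Y)$.

The *label rule* is the following list policy. Each job has a real label, which is 0 for a new arrival and increases by 1 with each token. All surplus goes to the least label, with ties broken by list position. Initial labels may be arbitrary. If the differences between labels and levels, together with 0, lie in an interval of length less than 1, then the label rule is a version of $\mathrm{LSF}_n$.

**Lemma 3.** *Fix the types of all jobs. The expected cost of the label rule does not increase if, at the start, a job is deleted or is given one token.*

*Proof.* Run the modified system and the original together. Sample in advance the label at which a token would remove each elastic job, and use it in both. We maintain the invariant that the modified list is a sublist of the original, with labels at least as large.

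Events in the modified system cannot break the invariant. Only two kinds of event in the original system can.

- A base departure of a job that is still in the modified system. This job is among the first $k$ there too.
- A token to a job that has the same label in the modified system. This job is also selected for surplus there, and the modified system has at least as much surplus.

Each such event is at least as likely in the modified system. We can therefore couple the systems so that it occurs there whenever it occurs in the original. The invariant persists, and $c$ is nondecreasing. ∎

**Lemma 4.** *At every stage, for $z\ge0$ and $y$ with at most $k-1$ probed jobs:*

*(a) $yD_z\succeq yD_{z+1}\succeq0$.*

*(b) $y(J_z-w)\succeq0$.*

*If $y$ has at most $k-2$ probed jobs, and $\mathrm{LSF}_n$ is optimal among list policies from this stage on, then also:*

*(c) $y(J_0-w)J_z\succeq0$.*

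*Proof.* Label the jobs of $y$ by their levels, listing the probed jobs first. Add a marked job at the front, with label $z+\frac12$. Let $A_E(z)$ and $A_I(z)$ be the costs of the label rule given that the marked job is elastic and inelastic, respectively.

The rule is a version of $\mathrm{LSF}_n$ whether the marked job has level $z$ or $z+1$. Hence
$$V(yG_r)=p_rA_E(z)+wA_I(z)\qquad\text{for } r\in\{z,z+1\}.$$
It follows that
$$V(yD_z)=p_z\big(A_E(z)-V(y)\big),\qquad V(yJ_z)=wA_I(z).$$
By Lemma 3, deleting the marked job gives $A_E(z),A_I(z)\ge V(y)$. Giving it a token gives $A_E(z)\ge V(y)/n+qA_E(z+1)$. These inequalities prove (a) and (b).

For (c), add two marked jobs at the front, with labels $\frac13$ and $z+\frac23$. If their levels are $(r,r')$, then $S_rS_{r'}$ times the cost of the label rule is
$$p_rp_{r'}A_{EE}+p_rwA_{EI}+wp_{r'}A_{IE}+w^2A_{II},$$
where the subscripts give the types of the marked jobs.

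For $(r,r')=(0,z)$, $(0,z+1)$ and $(1,z+1)$, the rule is a version of $\mathrm{LSF}_n$, so this expression equals $V(yG_rG_{r'})$. For $(1,z)$ it is at least $V(yG_1G_z)$, by the assumed optimality.

In $J_0J_z=n^2(G_1-qG_0)(G_{z+1}-qG_z)$, the coefficient of $G_1G_z$ is negative. Substitute the four expressions. All terms involving an elastic marked job cancel, leaving
$$V(yJ_0J_z)\ge w^2A_{II}\ge w^2A_I(z)=wV(yJ_z).$$
The second inequality is Lemma 3, with the first marked job deleted. ∎

**The main induction.** For levels $\ell\le i<j$, define
$$H=p_iG_j-p_jG_i,\qquad K=S_jD_i-S_iD_j,$$
$$\chi_{ij}=G_jD_i-G_iD_j,\qquad \varphi_\ell=HD_\ell+G_\ell K.$$
The inequality $y\chi_{ij}\succeq0$ says that in state $yg_ig_j$, the job of lower level has the larger surplus gain. The polynomial $\varphi_\ell$ controls the extra term that arises when a departure frees a server.

**Theorem 5.** *At every stage:*

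*(i) $\mathrm{LSF}_n$ is optimal among list policies;*

*(ii) $y\chi_{ij}\succeq0$;*

*(iii) $y\varphi_\ell\succeq0$.*

*Here $\ell\le i<j$, and $y$ is any state with at most $k-2$ probed jobs.*

*Proof.* Expanding the definitions gives
$$\varphi_i=p_i\chi_{ij}+wG_i(D_i-D_j).$$
So the case $\ell=i$ of (iii) follows from (ii) and Lemma 4(a) at the same stage. We need to propagate (iii) only for $\ell<i$.

Both $\chi_{ij}$ and $\varphi_\ell$ are combinations of products $XY$, where
$$X=\sum_z\alpha_zg_z,\qquad Y=\sum_z\beta_z(g_z-1).$$
The factors $G_z$ and $H$ have the first form, and $D_z$ and $K$ have the second. Write $\langle X\rangle=\sum\alpha_z$ and $\langle Y\rangle=\sum\beta_z$. Then
$$\langle G_z\rangle=S_z,\qquad\langle D_z\rangle=p_z,\qquad\langle H\rangle=\langle K\rangle=\kappa:=w(p_i-p_j)>0.$$

At the terminal stage, $V(yXY)=\langle X\rangle\langle Y\rangle\Delta$, where $\Delta=c(|y|+2)-c(|y|+1)\ge0$. Thus $V(y\chi_{ij})=\kappa\Delta$ and $V(y\varphi_\ell)=\kappa(p_\ell+S_\ell)\Delta$, and both are nonnegative. An arrival replaces $y$ by $yg_0$, which preserves all three statements.

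Now suppose that (i)–(iii) hold just after a tick, and let $V$ and $\succeq$ refer to that stage. By (ii), surplus at the tick is best given to a job of least level. This proves (i) before the tick.

Let $\Gamma x$ be the distribution of the state after one tick of $\mathrm{LSF}_n$ from $x$, written as a polynomial. It remains to show that $\Gamma(y\chi_{ij})\succeq0$ and $\Gamma(y\varphi_\ell)\succeq0$.

*Step 1: the value of a freed server.* Let $Ux$ be the result of giving one token to a job of least level in $x$. For nonempty $x$ with at most $k-1$ probed jobs, define
$$F(x)=\begin{cases}n(x-Ux),&|x|<k,\\ x-x/g_0,&|x|\ge k.\end{cases}$$
By Lemma 4(a), Lemma 4(b) and (2), $F(x)\succeq0$. When $|x|<k$, $V(F(x))$ is the surplus gain of a job of least level. Hence (ii) gives
$$F(yG_j)\succeq yD_j\qquad\text{if }|y|\le k-2. \tag{3}$$
We claim that
$$\Phi:=F(yH)+yK\succeq0. \tag{4}$$
There are three cases.

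- Suppose $|y|\le k-2$ and $y$ has no level below $i$. Then $F(yG_i)=yD_i$. By (3) and Lemma 4(a),
$$\Phi\succeq y(p_iD_j-p_jD_i+K)=wy(D_i-D_j)\succeq0.$$
- Suppose $|y|\le k-2$ and $y=y'g_r$, where $r<i$ is the least level in $y$. Then $\Phi=y'\varphi_r/S_r\succeq0$.
- Suppose $|y|\ge k-1$. Then $y$ contains an unprobed job, say $y=y'g_0$. By (2),
$$\Phi=y'\varphi_0+y'(J_0-w)H.$$
The first term is $\succeq0$ by (iii). The second is $\succeq0$ by Lemma 4(c), because
$$H=\sum_{z=i}^{j-1}\frac{p_ip_j}{np_{z+1}}J_z.$$

*Step 2: a product rule.* In a state $ygg'$, we may take the jobs in base service to be $g$, $g'$, and a set $B$ of $\min(|y|,k-2)$ jobs of $y$ that includes all its probed jobs. The surplus is $\sigma=(k-2-|y|)^+$. Put $\gamma=\Lambda-|B|-2-n\sigma$, which is nonnegative. Then
$$\Lambda\Gamma(ygg')=\gamma\,ygg'+\sum_{h\in B}\frac yh\,gg'+n\sigma U(ygg')+yg+yg'.$$
In state $yg$, the server freed by $g'$ becomes surplus or serves an unprobed job. Hence
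$$\Lambda\Gamma(yg)=(\gamma+1)\,yg+\sum_{h\in B}\frac yh\,g+n\sigma U(yg)+y-F(yg).$$
Subtracting, and extending bilinearly to $X$ and $Y$ as above, gives
$$\Lambda\Gamma(yXY)=\gamma\,yXY+\sum_{h\in B}\frac yh\,XY+n\sigma U(yXY)+\Big[\langle X\rangle\,yY+\langle Y\rangle F(yX)\Big]. \tag{5}$$
Apply (5) to $\chi_{ij}$ and to $\varphi_\ell$. The first two terms are $\succeq0$ by the induction hypothesis. We check the other two.

*Step 3: the token term.* This term is present only if $|y|\le k-3$. If $y$ has a job of level at most $i$, then $U(y\chi_{ij})=(Uy)\chi_{ij}\succeq0$. The same argument applies to $\varphi_\ell$ if $y$ has a job of level at most $\ell$.

For the remaining cases, suppose that all levels occurring in $y$, $X$ and $Y$ exceed $r$. Then (1) gives
$$U(yG_rY)=yG_{r+1}Y+\frac{p_r}{n}\,yY,\qquad U(yXD_r)=yXD_{r+1}+\frac{p_r}{n}F(yX).$$
Taking $r=i$, and then $r=\ell<i$, we obtain
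$$U(y\chi_{ij})=y\chi_{i+1,j}+\frac{p_i}{n}\big(F(yG_j)-yD_j\big),\qquad U(y\varphi_\ell)=y\varphi_{\ell+1}+\frac{p_\ell}{n}\Phi,$$
where $\chi_{jj}=0$. Both are $\succeq0$ by the induction hypothesis, (3) and (4).

*Step 4: the bracketed term.* For $\chi_{ij}$, the bracket in (5) is exactly $\Phi$. For $\varphi_\ell$, it is
$$\kappa\,yD_\ell+p_\ell F(yH)+S_\ell\,yK+\kappa F(yG_\ell).$$
Using $S_\ell=w+p_\ell$ and $S_i=S_j+p_i-p_j$, we rewrite this as
$$p_\ell\Phi+\kappa F(yG_\ell)+wS_j\,y(D_i-D_j)+\kappa\,y(D_\ell-D_j).$$
Each term is $\succeq0$ by Step 1 and Lemma 4(a). This completes the induction. ∎

A general policy might give surplus to one job while another waits. We now show that this does not help.

**Theorem 6.** *At every stage, $V^*(x)=V(x)$ for all states $x$ with at most $k-1$ probed jobs.*

*Proof.* $\mathrm{LSF}_n$ never leaves this set of states. Use backward induction. Only ticks need an argument, and we compute the gains in state $x$ using $V^*$ after the tick.

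By Lemma 2, base gains are nonnegative and nondecreasing in the level. Let $R$ be the smallest of them, which belongs to a job of least level. We claim that no surplus gain exceeds $R$.

For an unprobed job, Lemma 2 bounds the surplus gain by $pR$. A token to a probed job creates no new probed job, so its surplus gain may be computed with $V$. By Theorem 5(ii), this gain is at most the surplus gain under $V$ of a job of least level. That in turn is at most $R$, by (2) and Lemma 4(b).

It is therefore optimal to assign as many base servers as possible, starting from the highest levels. If $|x|\ge k$, this is the action of $\mathrm{LSF}_n$.

If $|x|<k$, every successor state has at most $k-1$ jobs, so all gains may be computed with $V$. The surplus gains are nonnegative by Lemma 4(a), and largest at the least level by Theorem 5(ii). Again the action of $\mathrm{LSF}_n$ is optimal. ∎

*Proof of Theorem 1.* Theorem 6, applied to the empty initial state, gives
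$$\mathbb E[c(N^{\mathrm{LSF}_n}(t))]\le\mathbb E[c(N^\pi(t))]$$
for every $n$ and every blind $\pi$. As $n\to\infty$, the left side converges to $\mathbb E[c(N^{\mathrm{LSF}}(t))]$ by Lemma 11 in the Appendix. Since $c$ was an arbitrary nondecreasing function, the stochastic order follows. Integrating $\mathbb E[N(t)]$ over time gives the statements about response time. ∎

### 4.2 Failure when $\mu_I\ne\mu_E$

**Theorem 7.** *If $\mu_I\ne\mu_E$, the stochastic ordering in Theorem 1 fails for every $k$ and $p$.*

*Proof.* Let $2k$ jobs arrive at time 0, fix $t>0$, and put $f(t)=pe^{-\mu_Et}+(1-p)e^{-\mu_It}$. Under LSF, the probability that no job finishes by time $t$ is $f(t)^k$.

Consider instead running $k$ of the jobs until time $t/2$, and then the other $k$. The same probability is now $f(t/2)^{2k}$. This is smaller, because $f(t/2)^2<f(t)$ by the strict form of Jensen's inequality. ∎

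With unequal rates, base service also reveals information about a job's type. We do not know the exact optimum for finite $k$ in that case. The next section finds it asymptotically.

## 5 Response Time Analysis Results

Assume Poisson arrivals. Let $m=\mu_E/\mu_I$, and let $d=(1-\rho)/\rho_I$ be the spare capacity per unit of inelastic load. Define
$$\psi(m,d)=\begin{cases}e^{-md},& m\ge1,\\[2pt] m\,e^{1-m-md},&\frac1{1+d}\le m\le1,\\[2pt] 1-(1-m)\left(\dfrac{md}{1-m}\right)^{m},& m\le\frac1{1+d}.\end{cases}$$

**Theorem 8.** *For every $k$ and every blind policy $\pi$,*
$$\bar N^\pi\ge k\big(\rho_I+\rho_E\,\psi(m,d)\big).$$
*If $\mu_I,\mu_E,\rho_I,\rho_E$ are fixed and $k\to\infty$, some blind policy attains this bound to within $O(\sqrt k)$.*

We first solve a problem about a single job, and then derive both bounds from it. Throughout, time is scaled so that $\mu_I=1$ and $\mu_E=m$.

### 5.1 Scheduling One Job

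Suppose a job will have received surplus $z(t)$ by the time it has had $t$ units of base service. If it is inelastic, its expected wasted service is $\int_0^\infty e^{-t}z(t)\,dt$. If it is elastic, its expected base service is $\int_0^\infty e^{-m(t+z(t))}dt$.

**Lemma 9.** *Among nondecreasing $z\ge0$ with $\int_0^\infty e^{-t}z(t)\,dt\le d$, the minimum of $m\int_0^\infty e^{-m(t+z(t))}dt$ is $\psi(m,d)$. For $m\ge1$, it is attained by $z\equiv d$. For $m<1$, it is attained by*
$$z(t)=\frac{(\theta+(1-m)t)^+}{m},$$
*where $\theta$ makes the constraint tight.*

*Proof.* Let $m\ge1$. Since $z$ is nondecreasing, $\int me^{-mt}z\le\int e^{-t}z\le d$. Jensen's inequality then bounds the objective below by $e^{-md}$, with equality for $z\equiv d$.

Let $m<1$. For each $t$, the stated value minimizes the Lagrangian $me^{-m(t+z)}+m^2e^{-\theta}e^{-t}z$ over $z\ge0$. The stated function is also nondecreasing, so it is optimal.

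If $\theta\ge0$, the constraint reads $md=\theta+1-m$, and the objective is $me^{-\theta}$. If $\theta<0$, put $t_0=-\theta/(1-m)$. The constraint then reads $md=(1-m)e^{-t_0}$, and the objective is $1-(1-m)e^{-mt_0}$. These are the last two cases of $\psi$. ∎

The three cases of $\psi$ correspond to three schedules.

| Case | Start of the job | Afterwards |
|---|---|---|
| $m\ge1$ | a short, wide burst | one server |
| $\frac1{1+d}<m<1$ | a short, wide burst | $1/m$ servers |
| $m<\frac1{1+d}$ | one server | $1/m$ servers |

On $1/m$ servers, the two types complete at the same rate. So when $m<1$, the schedule learns about a job up to a point and then stops learning.

### 5.2 The Lower Bound

We may assume $\bar N^\pi<\infty$. Then there is a sequence of horizons $\tau\to\infty$ along which $\mathbb E[N^\pi(\tau)]$ is bounded. At time $\tau$, stop the arrivals and give every remaining job exactly one server, adding servers if needed. By memorylessness, the expected remaining work is $O(1)$. The expected total response time is therefore $\int_0^\tau\mathbb E[N^\pi(t)]\,dt+O(1)$.

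For each job $j$, let $z_j(t)$ be the surplus it would receive along with its first $t$ units of base service if it never completed. Since $\pi$ is blind, $z_j$ is independent of the job's own type and size. Let
$$\bar z(t)=\frac{1}{\lambda\tau}\,\mathbb E\Big[\sum_j z_j(t)\Big].$$

By time $\tau$, the expected useful service is $k\rho\tau-O(1)$, and the expected wasted service is $k\rho_I\tau\int e^{-t}\bar z$. Their sum is at most $k\tau$. Hence $\int e^{-t}\bar z\le d+o(1)$.

A job's response time is at least its base service. By Jensen's inequality and Lemma 9, the expected total response time is at least
$$k\rho_I\tau+k\rho_E\tau\, m\int_0^\infty e^{-m(t+\bar z(t))}dt\ \ge\ k\tau\big(\rho_I+\rho_E\,\psi(m,d+o(1))\big).$$
Dividing by $\tau$ and letting $\tau\to\infty$ proves the lower bound in Theorem 8. ∎

### 5.3 A Matching Policy

Let $L=\sqrt k$, $v=\max(1,1/m)$ and $d'=d-4/(\rho_IL)$. Take $k$ large enough that $L>v$ and $d'>0$. The minimizer in Lemma 9 for $d'$ satisfies
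$$t+z(t)=\max(t,\;x_0+vt)$$
for some $x_0$ that stays bounded as $k\to\infty$. We give every job two phases.

- If $x_0\le0$, it runs on one server for time $-x_0/(v-1)$, and then on $v$ servers.
- If $x_0>0$, it runs on $L$ servers for time $x_0/(L-v)$, and then on $v$ servers.

The first schedule is exactly the minimizer. The second delivers cumulative service $\min(Lt,x_0+vt)$. It wastes no more than the minimizer and lengthens each job's running time by $O(1/L)$.

Let $u_i$ be the number of servers used in phase $i$. Let $r_i$ be $\lambda$ times the mean running time in that phase. Since $\psi$ is locally Lipschitz in $d$,
$$r_1+r_2\le k\big(\rho_I+\rho_E\psi(m,d)\big)+O(\sqrt k).$$
Counting useful and wasted service gives
$$u_1r_1+u_2r_2\le k\rho+k\rho_Id'=k-4L.$$
Reserve for phase $i$ a pool of $c_i=\lceil r_i+L/u_i\rceil$ groups of $u_i$ servers. Since $u_i\le L$, the two pools use at most $k$ servers.

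Each pool keeps a list and serves its first $c_i$ jobs, one per group. When an arrival brings the list length to $h$, it takes a uniformly random position among the first $\min(h,c_i)$ and pushes later jobs back. This is a symmetric queue in the sense of Kelly.

We use the insensitivity theorem for open networks of symmetric queues with Poisson arrivals, class-dependent routes and general service times ([10, Section 3.3], [2]). It states that a queue with offered load $r$, and total service rate $\phi(h)$ when $h$ jobs are present, has stationary probabilities proportional to $r^h/\prod_{l\le h}\phi(l)$.

Take the two classes to be the jobs that finish in phase 1 and those that do not. The theorem shows that pool $i$ has the queue length distribution of an M/M/$c_i$ queue with offered load $r_i$. Its mean is at most
$$r_i+\frac{r_i}{c_i-r_i}\le r_i+\frac{u_ir_i}{L}.$$
The network regenerates when it empties, so these stationary means are also its long-run averages. Their sum is at most $r_1+r_2+\sqrt k$. This completes the proof of Theorem 8. ∎

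### 5.4 The Price of Hidden Types

**Corollary 10.** *Fix $\mu_I,\mu_E,\rho_I,\rho_E$ and let $k\to\infty$.*

*(a) If $\mu_I=\mu_E=\mu$, then $\mathbb E[T^{\mathrm{LSF}}]=(1-p+pe^{-d})/\mu+O(k^{-1/2})$.*

*(b) $\liminf\bar N^{\mathrm{EQUI}}/k\ge\rho_I+\rho_E/(1+d)$. This exceeds the limiting blind optimum unless $m=1/(1+d)$.*

*(c) The ratio of the optimal mean response times with hidden and with visible types tends to $1+\rho_E\psi(m,d)/\rho_I$. The supremum of this limit over workloads of load $\rho$ is $1/(1-\rho)$.*

*Proof.* Part (a) combines Theorems 1 and 8.

For (b), we may assume that EQUI is positive recurrent, since otherwise its cost is infinite. Let $N_I$ and $N_E$ be the stationary numbers of inelastic and elastic jobs. The balance of elastic work gives $\rho_E=\mathbb E[N_E/(N_I+N_E)]$, with $0/0=0$. By comparison with an M/M/$\infty$ queue, $N_I$ stochastically dominates a Poisson variable of mean $k\rho_I$.

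Fix $\epsilon\in(0,1)$ and put $a=(1-\epsilon)k\rho_I$. Jensen's inequality gives
$$\rho_E\le\mathbb P(N_I<a)+\frac{\mathbb E[N_E]}{a+\mathbb E[N_E]}.$$
The probability tends to 0. Letting $\epsilon\to0$ afterwards, we get
$$\liminf \frac{\mathbb E[N_E]}{k}\ge\frac{\rho_I\rho_E}{1-\rho_E}=\frac{\rho_E}{1+d}.$$
Adding $\mathbb E[N_I]\ge k\rho_I$ proves the stated bound.

In Lemma 9, the function $z(t)=d\cdot t$ is feasible and has value $1/(1+d)$. The objective is strictly convex, and this function is the minimizer only when $m=1/(1+d)$. Hence $\psi\le1/(1+d)$, with equality exactly in that case.

For (c), the optimal cost with visible types is at least $kρ_I$. Serving the two types in separate pools, each with about half of the spare capacity, costs $k\rho_I+O(1)$. Theorem 8 now gives the limit.

Since $\psi\le1/(1+d)$, the limit is at most $1/(1-\rho_E)$, which is less than $1/(1-\rho)$. It equals $1/(1-\rho_E)$ when $m=1/(1+d)$. Letting $\rho_I\to0$ along this curve, with $\rho$ fixed, gives the supremum. ∎

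For equal mean sizes, the elastic term in the cost is thus $e^{-d}$ under LSF and at least $1/(1+d)$ under EQUI. Remembering which jobs have failed to benefit from surplus turns a harmonic decay into an exponential one.

## 6 Conclusion

Elastic and inelastic jobs can be scheduled well without labels. For exponential sizes with a common mean, the parameter-free policy LSF is exactly optimal among blind policies, under any arrival sequence. For unequal means and Poisson arrivals, two phases per job are asymptotically optimal at fixed load. In that limit, hidden types cost less than a factor $1/(1-\rho)$.

The exact optimum for unequal means and finite $k$ remains open. So does the case in which jobs arrive with different prior probabilities of being elastic, since our induction relies on all waiting jobs looking alike. It would also be interesting to allow hidden levels of parallelizability between 1 and $k$.

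## Appendix: Convergence of the Token System

**Lemma 11.** *For fixed arrival times and fixed $t$, $N^{\mathrm{LSF}_n}(t)$ converges in distribution to $N^{\mathrm{LSF}}(t)$ as $n\to\infty$.*

*Proof.* Give each job an $\mathrm{Exp}(1)$ base requirement and an independent surplus requirement $Z$. Here $Z$ is $\mathrm{Exp}(1)$ for an elastic job and infinite for an inelastic job. Under LSF, let a job leave when either requirement is met. This gives the correct departure rates.

Under $\mathrm{LSF}_n$, list the jobs in order of arrival and use the same base requirements. Let a job also leave at its token number $\lceil Z/(-\ln q)\rceil$, which has the required geometric law for elastic jobs. Generate the tokens from a single unit Poisson process $\Pi$, so that $\Pi(nx)$ tokens have been issued once a total surplus $x$ has been dispensed.

Almost surely, each token requirement divided by $n$ tends to $Z$, and $\Pi(nx)/n\to x$ uniformly on bounded sets.

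While the set of jobs is unchanged, the two policies give the same base service and the same total surplus. LSF distributes this surplus by water-filling. $\mathrm{LSF}_n$ distributes its tokens by water-filling, to within one token per job. The result of water-filling is continuous in the initial levels and in the amount poured.

The finite requirements have continuous distributions. So, almost surely under LSF, no departure coincides with another departure, an arrival or the time $t$. Each departure is also triggered by just one requirement, in the interior of an interval on which the corresponding service would be strictly increasing.

Induction over the finitely many arrivals and departures in $[0,t]$ now shows that the departure times under $\mathrm{LSF}_n$ converge to those under LSF. At each event, the attained base services converge too, and the levels divided by $n$ converge to the accumulated surpluses. Hence $N^{\mathrm{LSF}_n}(t)\to N^{\mathrm{LSF}}(t)$ almost surely. ∎

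Both variables are bounded by the number of arrivals in $[0,t]$, so the expected costs converge as well.
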